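\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\lc}{\underline c}
\newcommand{\uc}{\bar c}
\newcommand{\lk}{\underline k}
\newcommand{\uk}{\bar k}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Inverse Learning of Altruism and the Whole Labor Cost Function\\
from a Single Date in Mixed-Individual Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

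\begin{abstract}
To measure how altruistic a population is, a regulator must separate altruism
from the private cost of effort. In the mixed-individual mean field game of Cao,
Dayan\i kl\i{} and Shi, this can be done from the equilibrium policy at one date
and the path of the population mean, provided that the labor cost is quadratic.
We ask whether one date still suffices when the labor cost is an unknown
function, assumed only to be uniformly convex, to have a Lipschitz derivative,
and to be minimal at zero effort. The answer depends on the growth rate $b$ of
the uncontrolled state. Suppose that the marginal collective penalty along the
mean keeps one sign. If $b\le0$, any single date determines both the cost
function and the altruism level, with Lipschitz stability and a geometrically
convergent algorithm. If $b>0$, the same holds under an explicit test on the
data, which is passed whenever the steepest slope of the policy times the
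remaining time is at most $2$. Nearly affine policies also identify both
unknowns at every date. Some restriction is necessary: for every $b>0$ and every
date, we construct a linear penalty under which two populations with different
altruism levels use the same policy at that date.
\end{abstract}

\section{Introduction}

Mean field games (MFGs)~\cite{HMC,LL} and mean field control~\cite{BFY} describe
large populations of selfish and of fully cooperative agents, respectively.
Mixed-individual MFGs (MI-MFGs)~\cite{DL24,DL25} fill the range in between: an
agent acts as though her own behavior made up a fraction $1-\lambda$ of the mean
field, and this fraction is her altruism level.

A regulator sees actions rather than preferences, and high effort may reflect
either altruism or cheap labor. Cao, Dayan\i kl\i{} and Shi~\cite{CDS} separate
the two in a linear-quadratic model. Their formulas use remarkably little
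individual data. The slope of the policy at \emph{one date} gives the labor cost
coefficient. The intercept at that date, combined with the population mean path,
then gives the altruism level. This could be an accident of counting, since a
line has two coefficients and the model has two unknowns. We therefore ask:
\emph{does the policy at one date determine the altruism level together with the
entire labor cost function?} The question matters because a small departure from
a quadratic cost can make selfish agents look altruistic
(Section~\ref{sec:example}). The difficulty is that today's action depends on
all later actions, which are unobserved and are governed by the same unknown
function.

The closest work on inverse MFGs, besides~\cite{CDS}, is parametric. Lambrecht
and Lauri\`ere~\cite{LaLa} treat linear-quadratic games observed through mean and
covariance trajectories, and~\cite{Unc} treats rewards that are linear in known
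features. Nonparametric results use richer data, such as value functions for many
initial distributions~\cite{LMZ} or densities and velocities over space and
time~\cite{DLOY}. For a single agent, Nakano~\cite{Nak} recovers a scalar cost
weight, while utility functions have been recovered from stationary policies or
from policies known at all times~\cite{Chang,CHO}. In method, we are closest to
Kaltenbacher and Rundell~\cite{KR}, who reconstruct a reaction term $f(u)$ from a
final-time profile by a fixed point iteration and prove a conditional contraction
estimate. We borrow their idea of iterating through the inverse of the observed
profile. Positivity arguments for final-time data are also classical~\cite{Isa}.
We know of no earlier result that recovers a control cost function from a
finite-horizon policy at one date, even for a single agent.

We make three contributions. First, we solve the inverse problem under one
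explicit inequality on the observed policy, which always holds when the state
does not grow by itself. We prove existence, uniqueness and Lipschitz stability,
without prior numerical bounds on the cost (Theorems~\ref{thm:cost}
and~\ref{thm:joint}). Second, for growing states we show that identification
persists near affine policies but fails in general (Theorems~\ref{thm:affine}
and~\ref{thm:fail}). Third, we give a learning algorithm that converges
geometrically and never computes an equilibrium.

Section~\ref{sec:model} sets up the game and the data, and
Section~\ref{sec:results} proves the identification results.
Section~\ref{sec:algo} contains the algorithm and an example.
Section~\ref{sec:end} lists what remains open.

\section{Model}\label{sec:model}

\subsection{Mixed-Individual Mean Field Game}

Let $W$ be a one-dimensional Brownian motion and let $X_0$ be independent of $W$
and square integrable. Controls are square-integrable processes, progressively
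measurable for the filtration of $(X_0,W)$. The state and the cost of the
representative agent are
\begin{align}
dX_t&=(bX_t+\alpha_t)\,dt+\sigma\,dW_t,\label{eq:state}\\
J(\alpha;\bar m)&=\E\int_0^T\Big[L(\alpha_t)+\frac{c_x}2X_t^2
 +F\big(\lambda\bar m_t+(1-\lambda)\E X_t\big)\Big]dt .
\end{align}
Here $b\in\R$, $\sigma,c_x>0$, $\bar m$ is the population mean, and the collective
penalty $F$ is convex and $C^1$. We write $\theta=1-\lambda\in[0,1]$ for the
altruism level. After absorbing the control coefficient into $\alpha$, the model
of~\cite{CDS} is the case $L(v)=c_\alpha v^2/2$, $F(z)=c_\mu z^2/2$.

By the \emph{slopes} of a function we mean its difference quotients. For
$0<\lc\le\uc<\infty$, let $\cL[\lc,\uc]$ be the set of functions $\R\to\R$ with
all slopes in $[\lc,\uc]$. Let $\cL$ be the union of these sets, and let
$\cL_0=\{\ell\in\cL:\ell(0)=0\}$. We normalize $L(0)=0$ and describe $L$ by the
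marginal cost $\ell=L'$. The true cost satisfies $\ell\in\cL_0$. It need not be
symmetric or twice differentiable.

\begin{definition}
A pair $(\alpha,\bar x)$ is a mixed-individual mean field Nash equilibrium
(MI-MFNE) if $\alpha$ minimizes $J(\cdot\,;\bar x)$ and $\bar x_t=\E X_t$ for all
$t$.
\end{definition}

\subsection{What the Regulator Observes}

The regulator knows $b,\sigma,c_x,F$, while $(\ell,\theta)$ is private. Fix a date
$t_0\in(0,T)$ and put $\tau=T-t_0$. The data are
\begin{enumerate}
\item the \emph{snapshot} $a:\R\to\R$, defined by $\alpha_{t_0}=a(X_{t_0})$;
\item the \emph{signal} $g_t=F'(\bar x_{t_0+t})$, $0\le t\le\tau$.
\end{enumerate}
We will see that $a$ is Lipschitz. Since $X_{t_0}$ has full support, $a$ is
determined by one cross-sectional distribution of states and actions. We assume
\begin{equation}\label{eq:sign}
g\ge0,\qquad g\not\equiv0. \tag{S}
\end{equation}
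The case $g\le0$ follows by reflection. Condition~\eqref{eq:sign} can be read off
the data, and it is automatic when $F'>0$. In the model of~\cite{CDS} it holds, up
to reflection, whenever the initial mean is nonzero.

\section{Method and Results}\label{sec:results}

\subsection{Analysis of the Mixed-Individual MFG}

Given a square-integrable progressive \emph{price} $h$, consider minimizing
$\E\int_0^\tau[L(\alpha_t)+\frac{c_x}2X_t^2+h_tX_t]\,dt$ subject
to~\eqref{eq:state} and $X_0=x$. Here we allow any $\ell\in\cL$ and any
$\sigma\ge0$. The functional is strongly convex. Its unique minimizer is
characterized by the first-order condition
\begin{equation}\label{eq:foc}
\ell(\alpha_t)=-Y_t,\qquad
Y_t=\E_t\int_t^\tau e^{b(r-t)}(c_xX_r+h_r)\,dr,
\end{equation}
where $\E_t$ denotes conditional expectation. For deterministic $h$ the solution
is Markovian: $Y_t=p(t,X_t)$, where $p(t,x)$ is the initial value of $Y$ for the
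problem started from $x$ at time $t$; see~\cite[Section~3]{CD}. We write
\[
p_{\ell,h}=p(0,\cdot),\qquad a_{\ell,h}=\ell^{-1}\circ(-p_{\ell,h}).
\]

\begin{proposition}\label{prop:eq}
For every $T$ there is a unique MI-MFNE, and its snapshot is
$a=a_{\ell,\theta g}$.
\end{proposition}

\begin{proof}
The functional $J(\cdot\,;\bar m)$ is strongly convex. Its first-order condition
is~\eqref{eq:foc} on $[0,T]$ with $h_t=\theta F'(\lambda\bar m_t+\theta\E X_t)$.
Hence the equilibria are the solutions of~\eqref{eq:foc} with
$h_t=\theta F'(\E X_t)$. These are the critical points of the strongly convex
functional $\E\int_0^T[L(\alpha_t)+\frac{c_x}2X_t^2+\theta F(\E X_t)]\,dt$, which
has exactly one. The Markov property gives the snapshot.
\end{proof}

From now on time runs over $[0,\tau]$. Quadratic costs $\ell(v)=cv$ serve as a
reference. Let $P^c$ solve $-\dot P=2bP+c_x-P^2/c$ with $P_\tau=0$. With
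$R=\sqrt{b^2+c_x/c}$, put
\begin{equation}\label{eq:krho}
k(c)=\frac{P^c_0}{c}=\frac{(R^2-b^2)\sinh R\tau}{R\cosh R\tau-b\sinh R\tau},
\qquad \rho(c)=k(c)\,\frac{\tanh(R\tau/2)}{R}.
\end{equation}
The function $q=P^c/c$ solves $-\dot q=2bq-q^2+c_x/c$. By ODE comparison
and~\eqref{eq:krho}, $k$ is a decreasing bijection of $(0,\infty)$. Its inverse
$\hat c$ is the labor cost estimator of~\cite[Theorem~3]{CDS}. Since $k(c)<R+b$
and $\tanh x<\min\{1,x\}$ for $x>0$,
\begin{equation}\label{eq:suff}
\rho(c)<1\qquad\text{if } b\le0\ \text{ or }\ k(c)\,\tau\le2 .
\end{equation}

The next lemma compares two agents exactly, through a stochastic Riccati equation
of the kind introduced by Bismut~\cite{Bis}. Unless stated otherwise, constants
may depend on $b,c_x,\sigma,\tau,\lc,\uc$.

\begin{lemma}[Comparison of two agents]\label{lem:compare}
Let $\ell_1,\ell_2\in\cL[\lc,\uc]$, and let $(X^i,Y^i,\alpha^i)$ solve
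\eqref{eq:state} and~\eqref{eq:foc} for $(\ell_i,h^i,x_i)$ with the same noise.
Write $\Delta$ for the first solution minus the second, and put
$e_t=(\ell_1-\ell_2)(\alpha^1_t)$. There are progressive processes
$c_t\in[\lc,\uc]$ and $P_t\in[P_t^{\lc},P_t^{\uc}]$ such that, with
\[
\Phi_t=\exp\int_0^t(b-P_r/c_r)\,dr,\qquad u_t=P_t\Phi_t/c_t\ge0,
\]
we have $\Delta\alpha_t=-(\Delta Y_t+e_t)/c_t$ and
\begin{equation}\label{eq:compare}
\Phi_t(\Delta Y_t-P_t\Delta X_t)=\E_t\int_t^\tau(\Phi_r\Delta h_r-u_re_r)\,dr .
\end{equation}
Moreover, $e^{bt}P_t\Phi_t$ is a supermartingale, and
$\int_0^\tau e^{-bt}u_t\,dt\le\eta$ for a constant $\eta<1$. If $\rho(\lc)<1$, then
\begin{equation}\label{eq:mass}
\E\int_0^\tau u_t\,dt\le\rho(\lc).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $c_t$ be the slope of $\ell_2$ between $\alpha^1_t$ and
$\alpha^2_t$, with $c_t=\lc$ when they coincide. Then
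$-\Delta Y_t=e_t+c_t\Delta\alpha_t$. Consider
\[
-dP_t=(2bP_t+c_x-P_t^2/c_t)\,dt-\Lambda_t\,dW_t,\qquad P_\tau=0.
\]
Truncating $P$ to $[0,\max P^{\uc}]$ inside the square makes the driver Lipschitz.
The existence and comparison theorems for Lipschitz backward equations~\cite{EPQ}
give a solution between $P^{\lc}$ and $P^{\uc}$, so the truncation is inactive. In
particular $u$, $\Phi$ and $1/\Phi$ are bounded.

Write $\doteq$ for equality up to a martingale increment. We have
$d\Delta X=(b\Delta X+\Delta\alpha)\,dt$ and
$d\Delta Y\doteq-(b\Delta Y+c_x\Delta X+\Delta h)\,dt$. With $Q=P\Phi=cu$, the
product rule gives
\[
d\big[\Phi(\Delta Y-P\Delta X)\big]\doteq(\Phi\Delta h-ue)\,dt,\qquad
dQ\doteq-(bQ+c_x\Phi)\,dt,\qquad d\Phi=(b\Phi-u)\,dt .
\]
The stochastic integrals are true martingales because $\Phi$ is bounded and
$\sup_t|\Delta X_t|\in L^2$. The first identity gives~\eqref{eq:compare} and the
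second gives the supermartingale property. The third gives
$\int_0^\tau e^{-bt}u_t\,dt=1-e^{-b\tau}\Phi_\tau\le\eta$.

\textbf{Step 2:} Let $(\xi,y,\nu)$ be the noiseless solution for the marginal cost
$v\mapsto\lc v-1$, with zero price and zero initial state:
\[
\dot\xi=b\xi+\nu,\quad\xi_0=0,\qquad \dot y=-by-c_x\xi,\quad y_\tau=0,\qquad
\lc\,\nu=1-y .
\]
Then $d(\Phi y-Q\xi)\doteq-u(y+c\nu)\,dt$, so
\begin{equation}\label{eq:dual}
y_0=\E\int_0^\tau u_t\big(1+(c_t-\lc)\nu_t\big)\,dt .
\end{equation}
This holds in particular for the constant process $c_t\equiv\lc$, for which
$u_t=k(\lc)\sinh R(\tau-t)/\sinh R\tau$. Hence $y_0=\rho(\lc)$. The function
$f=1-y$ satisfies $\ddot f=R^2f-b^2$, so it has no negative interior minimum. If
$\rho(\lc)<1$, it is positive at both ends. Thus $\nu\ge0$,
and~\eqref{eq:dual} gives~\eqref{eq:mass}.
\end{proof}

Two consequences of~\eqref{eq:compare} will be used repeatedly. For
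$\ell\in\cL[\lc,\uc]$,
\begin{equation}\label{eq:pslopes}
p_{\ell,h}\in\cL[P_0^{\lc},P_0^{\uc}].
\end{equation}
Also, $p_{\ell,h}(x)$ is jointly continuous in $(\ell,h,x)$ when $\cL[\lc,\uc]$
carries the topology of locally uniform convergence and $h\in L^1$. To see this,
take the limit as the first agent and use dominated convergence.

\begin{lemma}[Later actions are not much larger]\label{lem:paths}
Let $\ell\in\cL[\lc,\uc]$ and let $h$ be deterministic and bounded. For every
initial state,
\begin{equation}\label{eq:paths}
|\alpha_t|\le|\alpha_0|+\Xi,\qquad e^{b^+t}|Y_t|\le|Y_0|+\Xi,\qquad
\Xi=C\big(1+\sup_{r\le\tau}|W_r|\big),
\end{equation}
where $b^+=\max\{b,0\}$ and $C$ also depends on bounds for $|\ell(0)|$ and
$\|h\|_\infty$. If $\rho(\lc)<1$ or $\ell(0)=0$, then
\begin{equation}\label{eq:pbound}
|p_{\ell,h}(x)|\le\rho(\lc)|\ell(0)|+C'(1+|x|+\|h\|_\infty)
\end{equation}
with $C'$ independent of $\ell$ and $h$. Finally, $p_{\ell,h}$ differs from its
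noiseless counterpart by at most $C''\sigma$, with $C''$ independent of
$\ell,h,\sigma$.
\end{lemma}

\begin{proof}
Put $Z_t=\sigma\int_0^te^{b(t-r)}dW_r$, so that
$\sup|Z|\le C\sigma\sup|W|$. The triple $(X-Z,Y,\alpha)$ solves the noiseless
system with the random price $h+c_xZ$. Hence~\eqref{eq:compare} gives the last
claim.

Compare this triple with the deterministic noiseless solution
$(X^\circ,Y^\circ,\alpha^\circ)$ for $(\ell-\ell(0),0,x)$. Here $e_t\equiv\ell(0)$,
so~\eqref{eq:compare} gives $|\Delta Y_t-P_t\Delta X_t|\le C(1+|Z_t|)$. By the
formula for $\Delta\alpha$ and Gr\"onwall's inequality, $\Delta X$, $\Delta Y$ and
$\Delta\alpha$ are bounded by $C(1+\sup|W|)$.

Next compare $(X^\circ,Y^\circ,\alpha^\circ)$ with the zero solution. For the
corresponding $P$ and $c$ we get $Y^\circ=PX^\circ$ and
$\dot X^\circ=(b-P/c)X^\circ$. So $X^\circ$ and $Y^\circ$ keep their sign, and
$|X^\circ|$ is nonincreasing if $b\le0$. Since
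$|Y^\circ_t|=c_x\int_0^{\tau-t}e^{br}|X^\circ_{t+r}|\,dr$, the function
$e^{b^+t}|Y_t^\circ|$ is nonincreasing for either sign of $b$. Then so is
$|\alpha^\circ_t|$, and~\eqref{eq:paths} follows. Finally, \eqref{eq:pbound}
follows from the first comparison at $t=0$, together with~\eqref{eq:mass} and
$|Y_0^\circ|\le P_0^{\uc}|x|$.
\end{proof}

\subsection{Inverse Learning of the Labor Cost Function and the Altruism Level}

By~\eqref{eq:pslopes}, every snapshot satisfies $-a\in\cL$. Fix any function $a$
with $-a\in\cL[\lk,\uk]$, and define
\[
\lc=\hat c(\uk),\qquad \uc=\hat c(\lk),\qquad \rho=\rho(\lc),\qquad
\cT_h\ell=-p_{\ell,h}\circ a^{-1}.
\]
The numbers $\lc,\uc,\rho$ are computed from the data. We have $a_{\ell,h}=a$ if
and only if $\cT_h\ell=\ell$. We first show that the estimator of~\cite{CDS},
applied to the steepest and the flattest slope of $a$, brackets the curvature of
the true cost.

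\begin{proposition}[Curvature bounds from the data]\label{prop:bracket}
The map $\cT_h$ sends $\cL[\lc,\uc]$ into itself, and every fixed point of $\cT_h$
in $\cL$ belongs to $\cL[\lc,\uc]$. In particular, a policy that is affine at one
date can only come from a quadratic labor cost.
\end{proposition}

\begin{proof}
If $\ell\in\cL[c_1,c_2]$, then
$\cT_h\ell\in\cL[c_1k(c_1)/\uk,\;c_2k(c_2)/\lk]$ by~\eqref{eq:pslopes}. This gives
the first claim. For a fixed point, take $c_1$ and $c_2$ to be the infimum and the
supremum of its slopes. Then $k(c_1)\le\uk$ and $k(c_2)\ge\lk$, that is,
$c_1\ge\lc$ and $c_2\le\uc$.
\end{proof}

The next two theorems assume $\rho<1$. By~\eqref{eq:suff}, \emph{this holds for
every snapshot if $b\le0$, and for every $b$ if $\uk\tau\le2$.} We write
\[
\rho_1=\frac{1+\rho}2,\qquad
\|\psi\|_\eps=\sup_{v\in\R}e^{-\eps|v|}|\psi(v)| .
\]

\begin{theorem}[Labor cost for a known price]\label{thm:cost}
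Let $\rho<1$ and let $h$ be deterministic and continuous. Exactly one
$\ell_h\in\cL$ satisfies $a_{\ell_h,h}=a$. There is $\eps_0>0$ such that
\begin{equation}\label{eq:contract}
\|\cT_h\ell-\ell_h\|_\eps\le\rho_1\|\ell-\ell_h\|_\eps
\qquad\text{for all }\ell\in\cL[\lc,\uc],\ 0<\eps\le\eps_0 .
\end{equation}
The same $\eps_0$ works for all $h$ in a uniformly bounded set.
\end{theorem}

\begin{proof}
The set $\{\ell\in\cL[\lc,\uc]:|\ell(0)|\le M\}$ is convex and compact. By
Proposition~\ref{prop:bracket} and~\eqref{eq:pbound}, the continuous map $\cT_h$
preserves it once $(1-\rho)M\ge C'(1+|a^{-1}(0)|+\|h\|_\infty)$. The
Schauder--Tychonoff theorem gives a fixed point $\ell_h$ in this set.

For $v\in\R$, apply Lemma~\ref{lem:compare} to two agents started at $a^{-1}(v)$.
The first has data $(\ell_h,h)$, so $\alpha^1_0=v$. The second has any cost in
$\cL[\lc,\uc]$ and any price. Define the positive linear operator
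\[
(\cK\psi)(v)=\E\int_0^\tau u_t\,\psi(\alpha^1_t)\,dt .
\]
By~\eqref{eq:mass}, $\cK1\le\rho$. By~\eqref{eq:paths} and the boundedness of $u$,
\begin{equation}\label{eq:K}
\|\cK\psi\|_\eps\le\big(\rho+C\,\E[e^{\eps\Xi}-1]\big)\|\psi\|_\eps
\le\rho_1\|\psi\|_\eps
\end{equation}
for small $\eps$. If the second agent has data $(\ell,h)$,
then~\eqref{eq:compare} at $t=0$ reads $\ell_h-\cT_h\ell=\cK(\ell_h-\ell)$. This
proves~\eqref{eq:contract}. The norms are finite for $\eps>0$, so uniqueness
follows from~\eqref{eq:contract} and Proposition~\ref{prop:bracket}.
\end{proof}

\begin{theorem}[Joint identification]\label{thm:joint}
Let $\rho<1$ and let $g$ be continuous and satisfy~\eqref{eq:sign}.
\begin{enumerate}
\item Exactly one pair $(\ell,\theta)\in\cL_0\times\R$ satisfies
$a_{\ell,\theta g}=a$. In particular, the snapshot and the signal of an MI-MFNE
determine $L$ and $\lambda$.
\item Suppose that this $\theta$ lies in $[0,1]$. Let $\tilde g$ be continuous,
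let $(\tilde\ell,\tilde\theta)\in\cL_0\times[0,1]$, and suppose that
$\tilde a=a_{\tilde\ell,\tilde\theta\tilde g}$ satisfies
$-\tilde a\in\cL[\lk,\uk]$. Then
\[
|\tilde\theta-\theta|+\|\tilde\ell-\ell\|_\infty
\le C\big(\|\tilde a-a\|_\infty+\|\tilde g-g\|_{L^1}\big),
\]
where $C$ depends only on $b,c_x,\tau,\lk,\uk$ and $\|g\|_{L^1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $\vartheta=\theta_1-\theta_2>0$ and
$\phi=\ell_{\theta_1g}-\ell_{\theta_2g}$. Form $\cK$ from these two agents. They
have the same snapshot, so~\eqref{eq:compare} gives
\begin{equation}\label{eq:renewal}
\phi=\cK\phi-\vartheta S,\qquad S(v)=\E\int_0^\tau\Phi_tg_t\,dt .
\end{equation}
By~\eqref{eq:sign} and the bounds on $\Phi$, there are constants with
$0<S_-\le S\le S_+$.

If $\psi$ is Lipschitz and $\psi\le\cK\psi$, then~\eqref{eq:K} gives
$\|\psi^+\|_\eps\le\rho_1\|\psi^+\|_\eps$, so $\psi\le0$. By~\eqref{eq:renewal}
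and $0\le\cK1\le\rho$, this applies to $\psi=\phi+\vartheta S_-$ and to
$\psi=-\phi-\vartheta S_+/(1-\rho)$. Therefore, on all of $\R$,
\begin{equation}\label{eq:mono}
S_-(\theta_1-\theta_2)\le\ell_{\theta_2g}-\ell_{\theta_1g}
\le\frac{S_+}{1-\rho}(\theta_1-\theta_2).
\end{equation}
So $\theta\mapsto\ell_{\theta g}(0)$ is a decreasing bijection of $\R$. Its unique
zero gives the first claim.

\textbf{Step 2:} Let $\tilde\cT$ be defined from $\tilde a$, and put
$d_\eps=\|\tilde a^{-1}-a^{-1}\|_\eps+\|\tilde g-g\|_{L^1}$.
By~\eqref{eq:compare}, for $\psi\in\cL[\lc,\uc]$ and $\theta'\in[0,1]$,
\begin{equation}\label{eq:perturb}
\|\tilde\cT_{\theta'\tilde g}\psi-\cT_{\theta'g}\psi\|_\eps\le Cd_\eps .
\end{equation}
The function $\tilde\ell$ is fixed by $\tilde\cT_{\tilde\theta\tilde g}$, so it
lies in $\cL[\lc,\uc]$. Then~\eqref{eq:contract} and~\eqref{eq:perturb} give
$\|\tilde\ell-\ell_{\tilde\theta g}\|_\eps\le Cd_\eps/(1-\rho_1)$. Evaluate at $0$,
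where $\tilde\ell$ and $\ell_{\theta g}$ vanish, and use both sides
of~\eqref{eq:mono}. This yields
$|\tilde\theta-\theta|+\|\tilde\ell-\ell\|_\eps\le Cd_\eps$ with $C$ independent of
$\eps$. Let $\eps\downarrow0$ and use
$\|\tilde a^{-1}-a^{-1}\|_\infty\le\|\tilde a-a\|_\infty/\lk$.
\end{proof}

\begin{remark}
The number $\rho(c)$ is the total effort with which a quadratic agent responds to
a unit displacement of her state. It can exceed one only if the displacement grows
while she works. The threshold $\rho=1$ in Theorem~\ref{thm:cost} is exact.
Indeed, by Lemma~\ref{lem:compare}, adding a constant $\beta$ to $\ell(v)=cv$
shifts the snapshot by $-(1-\rho(c))\beta/c$. For every $b>0$,
formula~\eqref{eq:krho} gives $\rho(c)>1$ for small $c$ and $\rho(c)\to0$ as
$c\to\infty$. So $\rho(c)=1$ for some $c$, and there $\beta$ is invisible.
\end{remark}

\subsection{Growing States}

We now let $b>0$, as in the joint identification result of~\cite{CDS}, and drop
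the assumption $\rho<1$. Nearly affine snapshots still identify both unknowns.

\begin{theorem}[Nearly affine snapshots]\label{thm:affine}
Let $b>0$ and $\uk>0$, and let $g$ be continuous and satisfy~\eqref{eq:sign}.
There is $\lk\in(0,\uk)$ such that, whenever $-a\in\cL[\lk,\uk]$, at most one pair
$(\ell,\theta)\in\cL_0\times[0,1]$ satisfies $a_{\ell,\theta g}=a$.
\end{theorem}

\begin{proof}
The number $\lc$ is fixed, and $\kappa=\uc-\lc$ tends to $0$ as $\lk\uparrow\uk$.
All constants below, including $\eta$, are uniform for $\kappa\le1$. Take two pairs
with snapshot $a$. Both costs lie in $\cL[\lc,\uc]$ by
Proposition~\ref{prop:bracket}. Put
\[
\vartheta=\theta_1-\theta_2,\quad
\varphi(y)=(\ell_1-\ell_2)\big(\ell_1^{-1}(-y)\big),\quad
|\psi|_*=\sup_y\frac{|\psi(y)|}{1+|y|},\quad N=|\varphi|_*+|\vartheta| .
\]
Let $Y^y$ be the adjoint process of the first agent, started from the state at
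which $Y_0=y$. Then $\varphi(0)=0$, and~\eqref{eq:compare} gives
\begin{equation}\label{eq:varphi}
\varphi(y)=\E\int_0^\tau\big(u_t\varphi(Y^y_t)-\vartheta\Phi_tg_t\big)\,dt .
\end{equation}
Let $u^0,\Phi^0$ be the deterministic weights for $c_t\equiv\lc$. Since
$P^{\uc}-P^{\lc}\le C\kappa$, we have $|u-u^0|+|\Phi-\Phi^0|\le C\kappa$. Hence
\begin{equation}\label{eq:split}
\varphi=\cK_0\varphi+\text{constant}+\omega,\qquad
\cK_0\psi(y)=\int_0^\tau u^0_t\,\E\psi(Y^y_t)\,dt,\qquad
|\omega|_*\le C\kappa N .
\end{equation}
The operator $\cK_0$ maps constants to constants. We measure functions modulo
constants by
\[
[\psi]=\sup_{y\ne y'}\frac{|\psi(y)-\psi(y')|}{|y-y'|\,(M+|y|+|y'|)},\qquad M\ge1 .
\]

\textbf{Step 1:} For $y>y'$, Lemma~\ref{lem:compare} applied to two copies of the
first agent gives $D_t:=Y^y_t-Y^{y'}_t=(y-y')P_t\Phi_t/P_0$. Thus
$0\le D_t\le C(y-y')$ and $\E D_t\le e^{-bt}(y-y')$. By~\eqref{eq:paths},
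\[
|\E\psi(Y^y_t)-\E\psi(Y^{y'}_t)|
\le[\psi]\,\E\big[D_t(M+|y|+|y'|+2\Xi)\big].
\]
Therefore $[\cK_0\psi]\le(\eta+C/M)[\psi]$. Fix $M$ so that $\eta+C/M<1$.

\textbf{Step 2:} We show that $[\cK_0\psi]\le C|\psi|_*$, using a standard
coupling by change of measure~\cite{ATW}. By Lemmas~\ref{lem:compare}
and~\ref{lem:paths} on $[t,\tau]$, the map $p(t,\cdot)$ and the closed-loop drift of
the first agent are Lipschitz with linear growth, uniformly in $t$. Let $X^x$ be
her state started at $x$, and let $H=\psi\circ p(t,\cdot)$. On $[0,t]$, the process
$X^x_r+(1-r/t)(x'-x)$ starts at $x'$ and ends at $X^x_t$. It solves the closed-loop
equation with an extra drift bounded by $C|x-x'|/t$. By Girsanov's theorem,
$\E H(X^{x'}_t)=\E[\mathcal EH(X^x_t)]$ for a density with
$\E(\mathcal E-1)^2\le e^{C|x-x'|^2/t}-1$. If $|x-x'|\le\sqrt t$, the
Cauchy--Schwarz inequality gives
\[
|\E H(X^x_t)-\E H(X^{x'}_t)|\le C|\psi|_*(1+|x|+|x'|)\,|x-x'|/\sqrt t .
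\]
Otherwise this bound follows from linear growth. Integrate in $t$ and change
variables from $x$ to $y$ by~\eqref{eq:pslopes} and~\eqref{eq:pbound}.

\textbf{Step 3:} By Step~2, $\psi=\cK_0\varphi$ has $[\psi]<\infty$.
By~\eqref{eq:split}, $\psi=\cK_0\psi+\text{constant}+\cK_0\omega$. Steps~1 and~2
now give $[\psi]\le C\kappa N$. Since $\varphi(0)=0$, \eqref{eq:split} yields
$|\varphi(y)|\le C\kappa N(1+|y|)^2$. Insert this into~\eqref{eq:varphi} at $y=0$
and use~\eqref{eq:sign} to get $|\vartheta|\le C\kappa N$. On the other hand,
\eqref{eq:varphi} and~\eqref{eq:paths} give $|\varphi(y)|\le N(\eta|y|+C)$. Hence
\[
N\le N\Big(C\kappa+\sup_y\min\Big\{C\kappa(1+|y|),\,
\frac{\eta|y|+C}{1+|y|}\Big\}\Big).
\]
As $\kappa\to0$, the upper limit of the bracket is at most $\eta<1$. So $N=0$ for
small $\kappa$.
\end{proof}

With no restriction on the snapshot, identification fails.

\begin{theorem}[Failure of identification]\label{thm:fail}
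Let $b,c_x,\sigma,\tau>0$ be arbitrary. There are $\gamma>0$ and pairs
$(\ell_1,\theta_1),(\ell_2,\theta_2)\in\cL_0\times(0,1)$, with $\ell_1\ne\ell_2$ and
$\theta_1\ne\theta_2$, whose equilibria under $F(z)=\gamma z$ have the same
snapshot and the same signal $g\equiv\gamma$.
\end{theorem}

\begin{proof}
All prices in this proof are constants. Equations \eqref{eq:state}
and~\eqref{eq:foc} are invariant under multiplying $(X,Y,\alpha,h,\sigma)$ by $M>0$
and replacing $\ell$ by $M\ell(\cdot/M)$. It is therefore enough to find, for one
$\sigma>0$, two distinct costs in $\cL_0$ with distinct positive prices and the same
snapshot. We then rescale and take $\gamma$ above both prices.

We use costs for which positive effort has an almost constant marginal cost $s$.
Such an agent works hard only below a threshold state $z$. The point is that $z$ is
not monotone in $s$.

\textbf{Step 1: Constants.} Put $A=c_x\int_0^\tau e^{2bt}dt$ and
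$B=\int_0^\tau e^{bt}dt$. Note that $P^c_0\le A$ for all $c$. Write $V=-Y$. With no
control, no noise and price $1$, the second formula in~\eqref{eq:foc} gives
\[
V^0_t(x)=-\int_t^\tau e^{b(r-t)}(c_xe^{br}x+1)\,dr,\qquad V^0_0(x)=-Ax-B .
\]
Define
\[
x_*=-\frac BA,\qquad s_3=\frac{A-c_xB}{c_x+bA}>0,\qquad
x^\sharp=x_*-\frac{s_3}A=\frac{bs_3-1}{c_x}.
\]
The path $V^0(x^\sharp)$ starts at $s_3$ with zero derivative, and
$e^{bt}\dot V^0_t(x^\sharp)$ decreases because $x^\sharp<0$. So
$V^0(x^\sharp)\le s_3$. Since $x_*>x^\sharp$, it follows that
$0\le\max_tV^0_t(x_*)<s_3$. Choose $s_2$, then $x_1$, then $s_1\in(0,s_2)$, so that
\begin{equation}\label{eq:choice}
\max_tV^0_t(x_*)<s_2<s_3,\qquad \frac{bs_2-1}{c_x}<x_1<x^\sharp,\qquad
x_*-\frac{\sqrt{2bs_1}}{c_x}>x_1 .
\end{equation}
Let $\delta>0$ be small, with $A\delta^2\le s_1$ and $\delta<b|x_*|$. Put
$\lc=\hat c(1/\delta)$, so that $\lc=\delta P_0^{\lc}\le A\delta$, and put
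$\uc=\max\{A\delta,As_3/\lc\}$. Let $\mathcal S$ be the convex compact set of
$\ell\in\cL[\lc,\uc]$ such that
\[
\ell(0)=0,\qquad s:=\ell(\delta)\in[s_1,s_3],\qquad
\ell\text{ has slopes at most $A\delta$ on }[\delta,\infty).
\]
Every $s\in[s_1,s_3]$ occurs: take slope $s/\delta$ to the left of $\delta$ and
slope $\lc$ to the right.

By~\eqref{eq:compare}, $p_{\ell,h}(x)$ is increasing and bi-Lipschitz in each of $h$
and $x$, uniformly on $\mathcal S$. So the equations
\[
p_{\ell,h}(x_*)=0,\qquad p_{\ell,h}(z)=-s
\]
define continuous functions $h=h(\ell)$ and $z=z(\ell)<x_*$ on $\mathcal S$.

\textbf{Step 2: Estimates.} Write $\preceq$ for an inequality that holds up to an
additive error $C\sqrt\delta$. In this step $C$ is independent of $\delta$ and of
$\ell\in\mathcal S$. We claim that, for $\sigma=0$,
\begin{gather}
-c_xx_*\preceq h\preceq\min\{1,\,-c_xx_*+\sqrt{2bs}\},\qquad
1\preceq h\ \text{ if }s\ge s_2,\label{eq:h}\\
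\min\Big\{\frac{bs-h}{c_x},\,x^\sharp\Big\}\preceq z\preceq\frac{bs-h}{c_x}.
\label{eq:z}
\end{gather}
The noiseless system reads
\[
\dot V=c_xX+h-bV,\qquad \ddot V=b^2V-bh+c_x\ell^{-1}(V),\qquad V_\tau=0 .
\]
We have $h>0$ because $p_{\ell,0}(x_*)<p_{\ell,0}(0)=0$. Consider the agents started
at $x_*$ and at $z$, for whom $V_0=0$ and $V_0=s$. The second-order equation
excludes a negative minimum of $V$, so $V\ge0$ and $\alpha\ge0$ for both. For the
first agent, this gives $c_xx_*+h=\dot V_0\ge0$ and $0=V_0\le-Ax_*-Bh=B(1-h)$.
Hence $-c_xx_*\le h\le1$, and $\ddot V\ge-b$ for both agents.

If $\dot V_0>0$, then $\dot V$ has a first zero $t_1<\tau$. There $\ddot V\le0$, so
$V_{t_1}\le\ell(b/c_x)\le s+C\delta$. Thus
\[
\dot V_0^2=-2\int_0^{t_1}\dot V\ddot V\,dt\le2b(s-V_0+C\delta).
\]
Applied to the two agents, this gives the remaining upper bounds
in~\eqref{eq:h} and~\eqref{eq:z}. If $\dot V_0\le0$, these bounds are immediate.

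Let $s\ge s_2$ and consider the first agent. As long as $V\le s$ we have
$\alpha\le\delta$. Integrating the equations for $X$ and $V$ forward, and using
$h\le1$, we get $V_t\le V^0_t(x_*)+C\delta<s_2$. So $\alpha\le\delta$ throughout.
Then $0=V_0\ge B(1-h)-C\delta$, which completes~\eqref{eq:h}.

Finally, suppose $z\le(bs-h)/c_x$, so that $\dot V_0\le0$ for the second agent. We
have $\frac d{dt}(e^{bt}\dot V)=c_xe^{bt}\dot X$ and $\dot X_0=bz+\delta<0$. As long
as $\dot X<0$, both $V$ and $X$ decrease, and so $\dot X\le bz+\delta$. Hence this
persists up to time $\tau$, and $\alpha\le\delta$ throughout. Therefore
$s=V_0\ge-Az-Bh-C\delta$, which gives $z\ge x^\sharp-C\delta$. This
completes~\eqref{eq:z}.

For fixed $\delta$, the last claim of Lemma~\ref{lem:paths} shows that noise changes
$h$ and $z$ by $O(\sigma)$, uniformly on $\mathcal S$. So~\eqref{eq:h}
and~\eqref{eq:z} also hold for all sufficiently small $\sigma>0$. Fix
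$h^\dagger\in(bs_2-c_xx_1,1)$. By~\eqref{eq:choice}, we can fix $\delta$ and then
$\sigma>0$ so that, on $\mathcal S$, we have $h>0$ and
\begin{enumerate}
\item[(a)] $z>x_1$ if $s\in\{s_1,s_3\}$, while $z<x_1$ if $s=s_2$;
\item[(b)] $h>h^\dagger$ if $s\ge s_2$, while $h<h^\dagger$ if $s\le s_2$ and
$z=x_1$.
\end{enumerate}

\textbf{Step 3: Two exact solutions.} For $\zeta<x_*$, let $a^\zeta$ be the
continuous function that has slope $-1/\delta$ on $(-\infty,\zeta]$, is affine on
$[\zeta,\infty)$, and satisfies $a^\zeta(\zeta)=\delta$ and $a^\zeta(x_*)=0$. For
$j=1,2$, let $\mathcal S_j=\{\ell\in\mathcal S:s\in[s_j,s_{j+1}]\}$, and let $\Pi_j$
be the projection onto $[s_j,s_{j+1}]$. For $\ell\in\mathcal S_j$, write
$p=p_{\ell,h(\ell)}$ and set
\[
\tilde s=\Pi_j\big(s+(-1)^j(x_1-z)\big),\qquad \zeta=p^{-1}(-\tilde s),\qquad
\tilde\ell=-p\circ(a^\zeta)^{-1}.
\]
Then $\tilde\ell(0)=0$ and $\tilde\ell(\delta)=\tilde s$. The slopes of $p$ lie in
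$[\lc/\delta,A]$, so $s_1/A\le x_*-\zeta\le s_3\delta/\lc$. Hence the slopes of
$\tilde\ell$ lie in $[\lc,A\delta]$ on $[\delta,\infty)$, and in
$[\lc s_1/(A\delta^2),As_3/\lc]\subset[\lc,\uc]$ on $(-\infty,\delta]$.

Thus $\ell\mapsto\tilde\ell$ is a continuous self-map of $\mathcal S_j$. By the
Schauder--Tychonoff theorem it has a fixed point $\ell_j$. There $\tilde s=s$ and
$\zeta=z$, so the snapshot is $a^z$. By~(a), $\tilde s\ne s$ when $s$ is an endpoint
of $[s_j,s_{j+1}]$. So $s$ is interior, and $\tilde s=s$ forces $z=x_1$. Both costs
therefore have the snapshot $a^{x_1}$. They differ because
$\ell_1(\delta)<s_2<\ell_2(\delta)$, and their prices differ by~(b).
\end{proof}

\section{Learning Algorithm and Results}\label{sec:algo}

\subsection{Inverse Learning Procedure}

Suppose that the true data $(a,g)$ satisfy $\rho<1$ and~\eqref{eq:sign}. The
regulator holds estimates $\tilde a$ and $\tilde g$, with
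$-\tilde a\in\cL[\lk,\uk]$ and $\tilde g$ continuous. By~\eqref{eq:mono}, the sign
of the recovered marginal cost at zero effort tells her whether a trial altruism
level is too low or too high.

\medskip
\noindent\textbf{Algorithm 1} (input: $\tilde a$, $\tilde g$ and an integer
$n\ge1$).
\begin{enumerate}
\item Set $\theta_-=0$ and $\theta_+=1$.
\item Repeat $n$ times:
\begin{enumerate}
\item set $\hat\theta=(\theta_-+\theta_+)/2$ and $\hat\ell(v)=\lc v$;
\item apply the update
$\hat\ell\leftarrow-p_{\hat\ell,\hat\theta\tilde g}\circ\tilde a^{-1}$ a total of
$n$ times;
\item if $\hat\ell(0)>0$, set $\theta_-=\hat\theta$; otherwise set
$\theta_+=\hat\theta$.
\end{enumerate}
\item Return $\hat\ell$ and $\hat\lambda=1-\hat\theta$.
\end{enumerate}
The algorithm solves $n^2$ convex single-agent problems.

\begin{proposition}\label{prop:algo}
For each sufficiently small $\eps>0$ there is a constant $C$, independent of $n$,
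$\tilde a$ and $\tilde g$, such that
\[
|\hat\lambda-\lambda|+\|\hat\ell-\ell\|_\eps
\le C\big(\rho_1^{\,n}+\|\tilde a^{-1}-a^{-1}\|_\eps+\|\tilde g-g\|_{L^1}\big).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:contract} and~\eqref{eq:perturb}, each pass through step~2(b) ends
with $\|\hat\ell-\ell_{\hat\theta g}\|_\eps\le d:=C(\rho_1^n+d_\eps)$.
By~\eqref{eq:mono}, step~2(c) preserves the inequalities
$\theta_-\le\theta+d/S_-$ and $\theta_+\ge\theta-d/S_-$. So at the end
$|\hat\theta-\theta|\le2^{-n}+d/S_-$. Conclude with $\rho_1\ge1/2$
and~\eqref{eq:mono}.
\end{proof}

Because of the weight in $\|\cdot\|_\eps$, the output is consistent as
$n\to\infty$ whenever $\tilde a\to a$ locally uniformly within the slope bounds and
$\tilde g\to g$ in $L^1$.

\subsection{A Worked Example}\label{sec:example}

Take the experiment of~\cite{CDS}: $T=1$, $t_0=b=1/2$, $c_\alpha=c_x=c_\mu=1$,
$\theta=0.1$ and $\E X_0=1/2$. The numbers below come from the closed-form
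solution; we ran no simulations. The snapshot is $a(x)=-kx-q$ with
$k\approx0.587$ and $q\approx0.021$, and $\rho\approx0.143$. By
Proposition~\ref{prop:bracket}, the quadratic form of the cost is a consequence of
this snapshot and need not be assumed. By~\eqref{eq:suff},
Theorem~\ref{thm:joint} covers every snapshot at this date with $\uk\le4$.

The whole snapshot is needed. Let $a^*$ be the odd function that equals $a$ on
$[0.01,\infty)$ and is linear on $[-0.01,0.01]$. Its steepest slope has magnitude
about $2.7$. Theorem~\ref{thm:cost} with $h=0$ gives a unique $\ell^*$ with snapshot
$a^*$. By reflection, $-\ell^*(-\,\cdot)$ has the same snapshot, so $\ell^*$ is odd
and belongs to $\cL_0$. Thus a \emph{completely selfish} population with an even
labor cost acts at $t_0$ exactly like the altruistic population of~\cite{CDS} at
every state above $0.01$. For comparison, the mean state in that experiment is
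about $0.40$ at $t_0$. In this example, the snapshot distinguishes the two
populations only through agents who exert almost no effort, or effort of the
opposite sign.

\section{Conclusion and Future Work}\label{sec:end}

Identification from one date does not rely on a quadratic labor cost. The snapshot
and a one-signed signal determine the cost function and the altruism level, for all
costs and all convex penalties, if and only if $b\le0$. For $b>0$ they still do so
when $\rho<1$ or when the snapshot is nearly affine.

Several questions remain. The counterexample of Theorem~\ref{thm:fail} uses a
linear penalty, for which the signal carries no information about the mean path. For
the quadratic penalty, where the signal is proportional to the mean path, we have
not decided whether identification can fail outside Theorems~\ref{thm:joint}
and~\ref{thm:affine}. We have also not treated signals that change sign. Unlike the
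linear-quadratic formulas, our reconstruction needs the volatility. Finally, the
positivity of $\cK$ is a one-dimensional property, so vector-valued controls will
need a different argument.

\end{document}
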